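# Price of Distributional Fairness in Long-Term Selections with Two, Three, and More Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Jabbari and Wang argue that a patient decision-maker can cheaply narrow the gap between the mean scores of two groups, and they ask about closeness of entire distributions. We study this question for the realized score distributions of $k$ groups of $N$ individuals, required to be close with probability $1-\delta$. As in their model, policies never select degrading individuals, and individuals with the top score never fail. We take the groups to be initially identical, with every member at some risk of failure, and let $N$ grow. A total variation tolerance $\alpha\gg N^{-1/2}$ is then free, while $\alpha\ll N^{-1/2}$ is costly at every horizon. For two groups, the Price of Fairness (PoF) is $1-O(\delta^2)$, and for three or more it is $1$. Under exact equality, three groups allow at most $N^{\delta+o(1)}$ individuals to reach the top score, and four allow only $O(1)$. When a failure costs one score point, the exponent $\delta$ is attained, the worst-case PoF for two groups is exactly $\cos^2(\pi\delta/2)$, and we find the limiting trade-off between tolerance, confidence, and utility for every $k$.

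## 1 Introduction

Lending decisions change the scores on which later decisions are based [11]. Jabbari and Wang [9] study how this feedback affects the cost of keeping group means close. The cost can be large in a single step. In the long term, under additional assumptions, their Theorem 4 states that an investment policy narrows the gap with probability $99/100$ and has PoF $O(p_{\rm fail})$. Here $p_{\rm fail}$ bounds the failure probability of selected individuals. They leave open the extension to total variation or earth mover's distance, and the extension to several groups.

We ask how far a high-probability guarantee of this kind can be extended. To isolate the difficulty, we give all groups the same initial scores. Investing in everyone then leaves a distance of order $N^{-1/2}$ between the groups, caused only by luck. A decision-maker who observes every outcome and has unlimited time might hope to correct this by adjusting a few selections. That works for means whenever investment changes the expected score. We show that it does not work for distributions.

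**Our Results and Contributions.** Throughout, policies are non-degrading, the top score is safe, and the $k$ identical groups consist of individuals who may fail. We fix the dynamics and the initial distribution and let $N\to\infty$. Long-term utility is proportional to the number $S$ of individuals brought to the top score, which is $\Theta(N)$ without constraints. The table shows the largest $S$ that can be guaranteed, together with equal final distributions, with probability $1-\delta$.

| Groups | Any score increments | A failure costs one point |
|---|---|---|
| $k=2$ | $\Theta(N)$, with PoF $1-O(\delta^2)$ | worst-case PoF exactly $\cos^2(\pi\delta/2)$ |
| $k=3$ | between $N^{\Omega(1)}$ and $N^{\delta+o(1)}$ | $N^{\delta+o(1)}$ |
| $k\ge4$ | $O(1)$ | $O(1)$ |

At confidence $99/100$, two identical groups can force a loss of more than $99.97\%$ of the utility, however small $p_{\rm fail}>0$ is. A third group limits the decision-maker to $N^{0.01+o(1)}$ individuals. Theorems 1–3 also cover positive tolerances. The impossibility bounds hold in every instance satisfying our assumptions, against randomized, history-dependent, and group-aware policies.

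## 2 Related Work

**Fairness in Stylized Dynamic Settings.** We use the model of [9], which builds on Liu et al. [11], but we do not rely on the theorems of either paper. Mouzannar et al. [14] and Rateike et al. [17] study convergence of population distributions to equal or fair states. Valdrighi et al. [18] give conditions under which fairer policies also benefit the decision-maker after deployment. These three works treat populations as distributions, so the finite-population effect studied here does not arise.

**Fairness of Realized Outcomes.** Guarantees on sample paths appear in refugee assignment [8] and in runtime enforcement of fairness [3]. In our setting, the decision-maker chooses whose score moves but cannot choose the direction of the move.

**Random Walks under a Scheduler.** Our three regimes correspond to classical results in dimensions one, two, and at least three. These are Lévy's arcsine law, the planar return estimates of Dvoretzky and Erdős [6] and Erdős and Taylor [7], and Pólya's theorem [16]. If one selection settles an individual's fate, our results on exact equality reduce to these facts. Our contribution is to show that the bounds survive when individuals follow long trajectories and a policy schedules every move. This is not automatic: Peres et al. [15] show that adaptive choices among centered steps can make a walk recurrent in any dimension. For collisions of walks with and without a scheduler, see [4] and [1]. We borrow Skorokhod's embedding [13] and the local stopping rule of Lovász and Winkler [12].

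## 3 Multi-step Setting

### 3.1 Model and Notation

Scores lie in $\{0,\dots,x_{\max}\}$. A selected individual with score $x$ succeeds with probability $p(x)$, independently of the past. Success yields utility $U^+>0$ and changes the score by an integer $C^+\ge1$. Failure yields $U^-<0$ and changes the score by an integer $C^-\le-1$. Scores are clipped to the range, and unselected individuals keep their scores.

**Assumption 1** ([9]). The function $p$ is nondecreasing, $p(x_{\max})=1$, and $U^+/U^-\ge C^+/C^-$.

The category of unprofitable and degrading scores is then $C_4=\{x:p(x)C^++(1-p(x))C^-<0\}$.

**Assumption 2** ([9]). Policies are non-degrading, i.e., they never select a score in $C_4$.

**Assumption 3.** There are $k\ge2$ disjoint groups, each starting with exactly $ND(x)$ individuals at score $x$, for a fixed distribution $D$. The set $C_4$ is nonempty and does not contain the whole support of $D$. On that support, $p(x)<1$.

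| Assumption | Justification |
|---|---|
| 1, 2 | Taken from the single-opportunity setting of [9]. We need no bound on the size or decay of failure probabilities. |
| 3 | Removes any initial disparity, and excludes individuals who can be served without risk. |

These assumptions are in force throughout. The entries of $D$ are rational, and $N$ runs over multiples of their common denominator. Constants may depend on $k$, $D$, and the dynamics, but not on $N$ or the policy.

Call a score *active* if it is neither $x_{\max}$ nor in $C_4$. Let $P$ be the transition matrix of one selection, with all non-active scores absorbing. Since $p>0$ on active scores, this chain is absorbed in finite expected time. Let $h(x)$ be its probability of reaching $x_{\max}$ from $x$. We write
$$\varphi=h(1-h),\qquad \bar h=D\cdot h,\qquad \bar v=D\cdot\varphi,\qquad h^*=\max_{x:D(x)>0}h(x).$$
By Assumption 3, $\bar h,\bar v>0$ and $h^*<1$.

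### 3.2 Fairness Definition

A policy may use group labels, the entire history, and randomization, for finitely or infinitely many rounds. Almost surely, scores change only finitely often. Let $\widehat D_g$ be the final empirical score distribution of group $g$, and let $S$ be the total final number of individuals at $x_{\max}$.

**Definition 1.** An outcome is *$\alpha$-fair* if $d_{\rm TV}(\widehat D_g,\widehat D_{g'})\le\alpha$ for all $g,g'$. We define
$$\mathrm{Conf}_N(\alpha,s)=\sup_{\text{policies}}\Pr[\text{the outcome is $\alpha$-fair and }S\ge s].$$

Only finitely many selections occur below $x_{\max}$. Long-term utility per round is therefore at most $U^+S$, with equality if the policy keeps selecting everyone at $x_{\max}$. Without constraints, its largest expectation is $U^+kN\bar h$. This is attained by *full investment*, which selects everyone outside $C_4$.

**Definition 2.** For tolerances $\alpha=\alpha_N$ and $\delta\in(0,1)$, the long-term PoF at confidence $1-\delta$ is
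$$\mathrm{PoF}(\delta)=1-\sup\{\sigma\in[0,1):\ \liminf_N\mathrm{Conf}_N(\alpha,\sigma kN\bar h)\ge1-\delta\}.$$

**Remark 1.** The gap in [9] is defined through expected means, while its multi-step theorems are high-probability statements whose proofs track realized scores. We take the realized view. In expectation, identical groups are fair at no cost.

## 4 Price of Fairness

**Technical Overview.** Let $M_g$ and $V_g$ be the sums of $h$ and $\varphi$ over the current scores in group $g$. Under every policy, $M_g$ is a martingale. This alone does not give our bounds, because a policy can stop each group separately when its martingale reaches a convenient value.

The main observation is that $V_g$ acts as a clock. Its expected decrease in each selection equals the variance added to $M_g$. Equal distributions force both the values $M_g$ and the clocks $V_g$ to agree. After embedding the groups in independent Brownian motions, fairness thus requires $k$ motions to be at nearly the same place *at nearly the same time*. This is a return to the origin in dimension $k-1$.

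The clocks are noisy, and for three groups a single approximation is too coarse to give the correct exponent. We therefore restart the approximation at each of a sequence of scales.

### 4.1 The Trade-off at the Scale of Sampling Noise

We start with a benchmark for means. All proofs are in Appendix A.

**Proposition 1.** Suppose full investment changes the expected mean score. For every fixed $k$, some policy achieves the following with probability $1-o(1)$. The realized group means differ by at most $(\max\{C^+,|C^-|\}-1)/N$, and $S\ge(1-o(1))kN\bar h$.

For distributions, the relevant quantity is how far the clock must run to earn a fraction $\sigma$ of the optimal utility. It is given by a linear program in row vectors $\mu,\nu$, with $\nu$ supported on active scores:
$$c(\sigma)=1-\frac1{\bar v}\max\{\mu\cdot\varphi:\ \mu=D+\nu(P-I),\ \ \mu,\nu\ge0,\ \ \mu(x_{\max})\ge\sigma\bar h\}.\tag{1}$$
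Let $B$ be a standard Brownian motion in $\mathbb R^k$, and write $\operatorname{range}(y)=\max_gy_g-\min_gy_g$.

**Theorem 1.** Under Assumptions 1–3, let $\sigma\in(0,1)$ and $\alpha\sqrt N\to a\in[0,\infty)$. Then
$$\limsup_N\mathrm{Conf}_N(\alpha,\sigma kN\bar h)\le\Pr\Big[\min_{c(\sigma)\le z\le1}\operatorname{range}(B(z))\le a/\sqrt{\bar v}\Big].$$
If $C^-=-1$, the limit exists and equality holds.

The case $C^-=-1$ includes the score increments of the baseline synthetic instance in [9]. Equality is approached by the following policy, built from a solution $(\mu,\nu)$ of (1).

> **A matched investment policy.**
> 1. Select each individual repeatedly. Before each selection at an active score $x$, pause that individual with probability $\mu(x)/(\mu(x)+\nu(x))$, where $0/0=1$.
> 2. Match as many paused individuals as possible into tuples with a common score and one member from each group. Run the unmatched individuals to absorption.
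> 3. Run the tuples to absorption one at a time. Stop between tuples as soon as the distributions are $\alpha$-fair.

**Corollary 1.** Under Assumptions 1–3, if $\alpha\sqrt N\to\infty$, then $\mathrm{PoF}(\delta)=0$. If $\alpha\sqrt N\to0$, then:

1. For $k\ge3$, $\mathrm{PoF}(\delta)=1$.
2. For $k=2$, $\mathrm{PoF}(\delta)\ge1-\dfrac{\sin^2(\pi\delta/2)}{\bar h(1-h^*)^2}$.
3. For $k=2$ and $C^-=-1$, $\mathrm{PoF}(\delta)\le\cos^2(\pi\delta/2)$. Equality holds whenever everyone starts at the lowest active score.

For example, take scores $\{0,1,2\}$, $C^\pm=U^\pm=\pm1$, and $p=(0,1-p_{\rm fail},1)$ with $0<p_{\rm fail}\le1/3$. These dynamics also satisfy the geometric decay assumption of [9]. If two groups start at score $1$, exact equality of means is free by Proposition 1. Exact equality of distributions has $\mathrm{PoF}(1/100)=\cos^2(\pi/200)>0.9997$.

### 4.2 Three or More Groups

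When the PoF is $1$, we ask how many individuals can still reach the top.

**Theorem 2.** Under Assumptions 1–3, let $k=3$, $1+\alpha N=N^{\gamma+o(1)}$, and $0\le2\gamma<\beta<1$. Then
$$\limsup_N\mathrm{Conf}_N(\alpha,N^\beta)\le\frac{1-\beta}{1-2\gamma}.$$
If $C^-=-1$, the limit exists and equality holds.

Exact equality of distributions has $\gamma=0$, so confidence $1-\delta$ forces $\beta\le\delta$. With a fourth group, a larger population no longer helps.

**Theorem 3.** Under Assumptions 1–3, let $k\ge4$. There is a constant $K$ such that, for all $N$, $\alpha\ge0$, and $s\ge1$,
$$\mathrm{Conf}_N(\alpha,s)\le K\big(\alpha N/\sqrt s+s^{-1/10}\big).$$
Conversely, for every $\delta\in(0,1)$ there is $\kappa>0$ such that $\mathrm{Conf}_N\big(\alpha,\lfloor\kappa\min\{(\alpha N)^2,N\}\rfloor\big)\ge1-\delta$ for all $N$ and $\alpha$.

Finally, the three regimes remain distinct when failures cost more than one point.

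**Proposition 2.** Under Assumptions 1–3, for every $\delta\in(0,1)$ there is $\kappa>0$ such that $\liminf_N\mathrm{Conf}_N(0,s)\ge1-\delta$, where $s=\kappa N$ if $k=2$ and $s=N^\kappa$ if $k=3$.

**Remark 2.** On integer scores, earth mover's distance lies between $d_{\rm TV}$ and $x_{\max}d_{\rm TV}$. Corollary 1, Theorems 2 and 3, and Proposition 2 therefore hold for that distance too.

## 5 Discussion and Future Work

In this model, a long horizon generally lets the decision-maker correct chance differences in means, but not chance differences in distributions. Demanding distributional agreement well below sampling noise forces a policy to stop investing early. The cost then falls on the individuals who are never brought to the top, as well as on the decision-maker.

Our limits keep the instance fixed as $N$ grows, so they describe populations in which $N\bar v$ is large. We leave open the exact constant for two groups and the exact exponent for three when $C^-\le-2$. Our matching policies are highly sequential, and we have not minimized their number of rounds. Groups of unequal sizes and intersecting groups are also natural directions.

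## A Omitted Details from Section 4

The letter $K$ denotes a constant that may change between occurrences. We write "w.h.p." for probability $1-o(1)$ and $O_{\Pr}$ for bounds in probability. These estimates are uniform over policies. We reveal simultaneous selections one at a time, which only enlarges the class of policies.

### A.1 Technical Preliminaries

We use Doob's $L^2$ maximal inequality [5] and the following standard facts. For F1–F4, see [13].

- **F1.** Let $-1\le\xi^-<0<\xi^+\le1$. Brownian motion started at $0$ exits $(\xi^-,\xi^+)$ according to the unique centered law on the endpoints. The mean exit time is the variance of that law. The second moment of the exit time is bounded by an absolute constant.
- **F2.** Standard linear Brownian motion has a zero in $[c,1]$ with probability $\frac2\pi\arccos\sqrt c$.
- **F3.** Planar Brownian motion started at radius $\rho\in(R_1,R_2)$ reaches radius $R_2$ before $R_1$ with probability $\log(\rho/R_1)/\log(R_2/R_1)$. Its mean exit time from this annulus is at most $R_2^2/2$. From any starting point, it almost surely avoids the origin at all positive times.
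- **F4.** Brownian motion in $\mathbb R^3$ started at $y$ ever comes within distance $R$ of the origin with probability $\min\{1,R/\|y\|\}$.
- **F5** ([2]). Consider partial sums of independent, centered, uniformly bounded variables whose total variance tends to infinity. Indexed by accumulated variance and normalized, they converge weakly to Brownian motion in the uniform topology.
- **F6** ([10]). Let $Y_j$ be an irreducible aperiodic walk on $\mathbb Z^2$, started at $0$, with bounded centered steps. There is $\kappa_0>0$ such that $\sup_y\Pr[Y_j=y]=(\kappa_0+o(1))/j$. The same asymptotic holds for $\Pr[Y_j=y]$, uniformly for $\|y\|=o(\sqrt j)$.

We also need a modulus of continuity. For all large $L$, with probability at least $1-1/L$, a linear Brownian motion satisfies
$$|B(z')-B(z)|\le\log(L+z')\sqrt{1+z'-z}\qquad\text{for all }0\le z\le z'.\tag{2}$$
To see this, take integers $0\le i<j$. By reflection, $\max_{[i,j]}|B-B(i)|$ exceeds $\frac18\log(L+j)\sqrt{j-i}$ with probability at most $2\exp(-\log^2(L+j)/128)$. Take a union bound, and use $i=\lfloor z\rfloor$ and $j=\lfloor z'\rfloor+1$.

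**Lemma 1.** For every feasible $(\mu,\nu)$ in (1), Step 1 of the matched policy takes an individual with initial law $D$ to law $\mu$. The function $c$ is nondecreasing and continuous on $(0,1)$, and
$$\sigma\bar h(1-h^*)^2\le c(\sigma)\le\sigma.$$

*Proof.* Let $\Lambda$ be the diagonal matrix of continuation probabilities, which are zero on non-active scores. The vector $y$ of expected visits solves $y=D+y\Lambda P$. The solution is unique because the chain is absorbed. Since $\mu+\nu$ is a solution, the stopped law is $y(I-\Lambda)=\mu$.

Let $X$ and $X'$ be the initial and stopped scores. As $Ph=h$, the value of $h$ along the trajectory is a bounded martingale. Hence
$$\bar v-\mu\cdot\varphi=\mathbb E\big(h(X')-h(X)\big)^2\ge\mu(x_{\max})(1-h^*)^2.\tag{3}$$
This gives the lower bound. For the upper bound, invest fully with probability $\sigma$ and otherwise do nothing, taking $\nu$ to be the expected numbers of selections at active scores. Finally, (1) shows that $c$ is nondecreasing and convex, and thus continuous on $(0,1)$. ∎

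### A.2 The Structural Lemma

In this subsection, the groups may start with arbitrary scores.

Since $Ph=h$, a selection at $x$ changes the individual's value of $h$ by a centered variable $\xi$. Call the selection *risky* if its variance $w(x)$ is positive. There are finitely many scores, so risky selections have $w(x)\ge w_0$ for a constant $w_0>0$. Other selections change neither $M$ nor $V$.

A risky selection in group $g$ changes $M_g$ by $\xi$ and $V_g$ by $(1-2h(x))\xi-\xi^2$. The latter change has mean $-w(x)$ and absolute value at most $1/4$. In particular, $M_g$ is a martingale with total variance at most $V_g(0)\le N/4$.

We index time by the number $t\le t_{\rm end}$ of risky selections. Let $\Pi$ be the orthogonal projection of $\mathbb R^k$ onto the vectors with sum zero. Put $V_{\min}=\min_gV_g$, and define the *spread* and the *progress* of the clocks by
$$d(t)=\max_gV_g(t)-V_{\min}(t),\qquad u(t)=\big(V_{\min}(0)-V_{\min}(t)\big)^+.$$
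The initial lag of group $g$ is $o_g=V_g(0)-V_{\min}(0)$.

**Lemma 2.** There are constants $K_1,L_0$ with the following property. From any starting configuration, the process under any policy can be coupled with independent standard Brownian motions $B_1,\dots,B_k$ as follows. Set
$$W(z)=\Pi\big(M_g(0)+B_g(o_g+z)\big)_{g=1}^k.$$
For every $L\ge\max\{L_0,d(0)\}$, with probability at least $1-K_1L^{-1/10}$, all $t\le t_{\rm end}$ satisfy
$$t\le K_1(L+u(t)),\tag{4}$$
$$\|W(u(t))-\Pi M(t)\|\le K_1\log(L+u(t))\sqrt{d(t)}+K_1(L+u(t))^{3/10}.\tag{5}$$

The process $W$ is a standard $(k-1)$-dimensional Brownian motion started from the independent random point $W(0)$. For identical groups, $W(0)=0$.

*Proof.* When the policy makes a risky selection in group $g$, resume $B_g$ and run it until its displacement equals one of the two possible values of $\xi$. Use this value to determine the outcome. All other randomness is drawn independently. By F1 and the strong Markov property, applied at each selection, the process has the correct law. If $\tau_g(t)$ is the Brownian time used by group $g$, then $M_g(t)=M_g(0)+B_g(\tau_g(t))$.

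Let $\ell_g(t)=V_g(0)-V_g(t)$, and let $x_i$ be the score at the $i$-th risky selection. By F1, the processes
$$E_g(t)=\tau_g(t)-\ell_g(t),\qquad E_0(t)=\sum_g\ell_g(t)-\sum_{i\le t}w(x_i),$$
frozen after $t_{\rm end}$, are martingales whose increments have bounded second moments. Apply Doob's inequality on each range $2^iL\le L+t<2^{i+1}L$. Except with probability $\sum_{i\ge0}K(2^iL)^{1-1.1}\le KL^{-1/10}$, all $k+1$ processes are bounded in absolute value by $e(t)=(L+t)^{0.55}$ at all times. We work on this event, intersected with (2) for every $B_g$.

We have $\ell_g(t)\le o_g+u(t)\le L+u(t)$. The bound on $E_0$ therefore gives
$$w_0t\le k(L+u(t))+e(t).$$
For large $L_0$, we have $e(t)\le w_0(L+t)/2$, which proves (4). It follows that $e(t)\le K(L+u(t))^{0.55}$ and $\tau_g(t)\le K(L+u(t))$.

Next, the definitions give
$$\tau_g(t)-o_g-u(t)=E_g(t)-\big(V_g(t)-V_{\min}(t)\big)-\big(V_{\min}(t)-V_{\min}(0)\big)^+.$$
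If $g'$ is a group with $o_{g'}=0$, then $V_{\min}(t)-V_{\min}(0)\le-\ell_{g'}(t)\le E_{g'}(t)\le e(t)$. Thus
$$|\tau_g(t)-o_g-u(t)|\le d(t)+2e(t).$$
By (2),
$$|B_g(\tau_g(t))-B_g(o_g+u(t))|\le K\log(L+u(t))\Big(\sqrt{d(t)}+(L+u(t))^{0.275}\Big).$$
Applying $\Pi$ proves (5). ∎

Since $h$ and $\varphi$ take values in $[0,1]$, an $\alpha$-fair outcome satisfies
$$\operatorname{range}(M(t_{\rm end}))\le\alpha N,\qquad d(t_{\rm end})\le\alpha N.\tag{6}$$
Under Assumption 3, everyone starts with $h<1$ and needs a risky selection to reach the top. Hence
$$t_{\rm end}\ge S.\tag{7}$$
Below, a run is *successful* if it is $\alpha$-fair and meets the stated target for $S$.

### A.3 Proof of Theorem 1

**Upper bound.** Let $\widehat D$ be the average of the $\widehat D_g$, and let $\widehat\nu(x)$ count all selections at the active score $x$. The vector
$$kN(\widehat D-D)-\widehat\nu(P-I)$$
is the final value of a martingale with bounded increments and $O(N)$ expected steps. It is therefore $O_{\Pr}(\sqrt N)$. Thus, w.h.p., the probability vector $\widehat D$ is within $o(1)$ of the closed polyhedral set $\{D+\nu(P-I):\nu\ge0\}$.

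A successful run also has $\widehat D(x_{\max})\ge\sigma\bar h$. Every limit point of such vectors is feasible in (1). By compactness, $\widehat D\cdot\varphi\le\bar v(1-c(\sigma))+o(1)$. Since $V_{\min}(t_{\rm end})\le N\widehat D\cdot\varphi$, we obtain
$$N\bar v\,(c(\sigma)-o(1))\le u(t_{\rm end})\le N\bar v.$$

Apply Lemma 2 with $L=N$. By (5) and (6), outside an event of probability $o(1)$, success implies $\operatorname{range}(W(u(t_{\rm end})))\le(a+o(1))\sqrt N$. The projection $\Pi$ preserves the range. By Brownian scaling, for each small $\varepsilon>0$, the success probability is at most
$$\Pr\Big[\min_{c(\sigma)-\varepsilon\le z\le1}\operatorname{range}(B(z))\le a/\sqrt{\bar v}+\varepsilon\Big]+o(1).$$
Letting $\varepsilon\downarrow0$ and using continuity of paths proves the bound.

**Matching policy.** Suppose $C^-=-1$. If $a=0$ and $k\ge3$, the bound is zero by F3 and $c(\sigma)>0$, so there is nothing to prove. Otherwise, fix $\sigma'\in(\sigma,1)$, put $c'=c(\sigma')\in(0,1)$, and run the matched policy with an optimal solution of (1) at $\sigma'$.

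After Step 1, each group has score counts $N\mu+O_{\Pr}(\sqrt N)$ by Lemma 1. In particular, the target for $S$ is already met w.h.p. By (3) and the central limit theorem, the variables $(M_g-N\bar h)/\sqrt{N\bar v}$ converge to independent centered Gaussians with variance $c'$.

Step 2 involves $O_{\Pr}(\sqrt N)$ individuals, so it changes $M$ by $O_{\Pr}(N^{1/4})$.

Let $\theta$ be the lowest active score. Everyone who enters $C_4$ does so at $\theta-1$. Between tuples in Step 3, the score counts of the groups can therefore differ only at $\theta-1$ and $x_{\max}$. At these times, the total variation distance between groups $g$ and $g'$ is exactly $|M_g-M_{g'}|/N$.

Condition on the first two steps, and imagine running all tuples. A tuple at score $x$ adds to $M$ independent centered coordinates, each with variance $\varphi(x)$. The total variance per coordinate is $N\bar v(1-c')+O_{\Pr}(\sqrt N)$. By F5, the centered and rescaled path of $M$ converges to $B$ restricted to $[c',1]$. We consider two cases.

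- If $a>0$, the lower limit of the probability of a fair stop is at least the probability that $\operatorname{range}(B(z))<a/\sqrt{\bar v}$ for some $z\in[c',1]$.
- If $a=0$ and $k=2$, then $M_1-M_2$ is integer-valued with steps in $\{-1,0,1\}$. It hits zero whenever it changes sign. The lower limit is thus at least the probability that $B_1-B_2$ takes both signs on $[c',1]$.

Brownian motion started in a convex set with nonempty interior enters the interior immediately. Linear Brownian motion started at zero takes both signs immediately. Also, $B(1)$ lies on the relevant boundary with probability zero. As $\sigma'\downarrow\sigma$, we have $c'\downarrow c(\sigma)$, so in both cases these probabilities increase to the one in the theorem. ∎

### A.4 Proof of Corollary 1

Full investment gives distances $O_{\Pr}(N^{-1/2})$ and $S=kN\bar h+O_{\Pr}(\sqrt N)$. This proves the first claim.

Now let $a=0$. For $k\ge3$, the bound in Theorem 1 is zero for every $\sigma>0$, which proves item 1. For $k=2$, it equals $\frac2\pi\arccos\sqrt{c(\sigma)}$ by F2. This is at least $1-\delta$ exactly when $c(\sigma)\le\sin^2(\pi\delta/2)$. Lemma 1 then gives item 2 and the inequality in item 3.

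Finally, let $C^-=-1$ and let $D$ be concentrated at $\theta$. Every path from an active score into $C_4$ passes through $\theta$, so $1-h(x)\le1-h(\theta)$ for active $x$. A feasible $\mu$ has $\mu\cdot h=\bar h=h(\theta)$. Hence
$$\mu\cdot\varphi\le(1-h(\theta))\big(\bar h-\mu(x_{\max})\big)\le(1-\sigma)\bar v.$$
Thus $c(\sigma)=\sigma$, which gives equality in item 3. ∎

### A.5 Proof of Theorem 2

We measure the separation of the groups by
$$r(t)=\|\Pi M(t)\|+\sqrt{d(t)}.$$
One selection changes $r$ by less than $2$ and $u$ by less than $1$. The next lemma shows that a policy cannot give $\log r$ a downward bias.

**Lemma 3.** Let $k=3$, and fix $0<\eta\le y/5$. From any configuration with $|r(0)-N^y|\le2$, under any policy, $r$ reaches $[0,N^{y-\eta}]$ before $[N^{y+\eta},\infty)$ with probability at most $1/2+o(1)$. The bound is uniform over configurations and policies.

*Proof.* Put $\lambda=\log^2N$, and apply Lemma 2 with $L=4N^{2y}$. We first show that, w.h.p.,
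$$N^y/\lambda\le\|W(0)\|\le\lambda N^y.\tag{8}$$
Write $W(0)=\Pi M(0)+G$, where $G$ is a centered Gaussian with $\mathbb E\|G\|^2\le3d(0)$. Markov's inequality gives the upper bound. For the lower bound, we consider two cases.

- Suppose $\sqrt{d(0)}\ge N^y/\log N$. Some group has $o_g=d(0)$, so $G$ has variance at least $2d(0)/3$ in some direction. Bounding the Gaussian density in that direction gives $\Pr[\|W(0)\|<N^y/\lambda]\le K/\log N$.
- Otherwise, $\|\Pi M(0)\|\ge N^y/2$, while $\|G\|\le N^y/4$ w.h.p.

Let $z^*$ be the exit time of $W$ from the annulus with radii $\lambda N^{y-\eta}$ and $\lambda N^{y+\eta}$. By (8) and F3, the exit is through the outer circle with probability $1/2+o(1)$. Moreover, w.h.p., $z^*+1\le N^{2y+3\eta}$ and $W$ moves by at most $\log N$ during $[z^*,z^*+1]$.

Suppose these three events and the conclusion of Lemma 2 hold. Whenever $u(t)\le z^*+1$, inequality (5) gives
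$$\|W(u(t))\|\le Kr(t)\log N+KN^{0.6y+0.9\eta}\le Kr(t)\log N+N^{y-\eta},$$
where the last step uses $\eta\le y/5$. As long as $u(t)\le z^*$, the left side is at least $\lambda N^{y-\eta}$, so $r(t)>N^{y-\eta}$. At the first $t$ with $u(t)>z^*$, if there is one, the left side is at least $\lambda N^{y+\eta}-\log N$, so $r(t)>N^{y+\eta}$. Thus, with probability at least $1/2-o(1)$, $r$ does not reach the lower interval first. ∎

**Upper bound.** Fix a small $\eta>0$, and call $N^{i\eta}$ *level $i$*. Define
$$i_0=\max\{5,\lfloor\gamma/\eta\rfloor+1\},\qquad i_*=\lfloor\beta/(2\eta)\rfloor-1,\qquad i_1=\lfloor1/(2\eta)\rfloor+1.$$
For small $\eta$, we have $i_0<i_*<i_1$. Outside an event of probability $o(1)$, a successful run has three properties.

*It reaches level $i_*$.* Apply Lemma 2 from the initial configuration with $L=N^{\beta-\eta}$. By (4) and (7), $u(t_{\rm end})\ge N^\beta/K_1-L>L$. Hence $u(t)\in[L,L+1]$ for some $t$. W.h.p., $\|W\|\ge\sqrt L/\log N$ throughout this fixed interval. Inequality (5) then gives
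$$r(t)\ge\frac{\sqrt L}{K\log^2N}>N^{\beta/2-\eta}\ge N^{i_*\eta}.$$

*It never reaches level $i_1$.* We have $d\le N/4$, and $\sup_t\|\Pi M(t)\|=O_{\Pr}(\sqrt N)$ by Doob's inequality, while $i_1\eta>1/2$.

*It ends below level $i_0$.* By (6), $r(t_{\rm end})\le K(1+\alpha N)$, while $i_0\eta>\gamma$.

Start at the first crossing of level $i_*$, and record each subsequent crossing of a level adjacent to the last recorded one. Stop recording at $i_0$ or $i_1$. If the process halts earlier, complete the record with upward steps.

At each recorded crossing, $r$ is within $2$ of the level. By Lemma 3, the next recorded step is downward with conditional probability at most $1/2+o(1)$. The record therefore dominates a nearest-neighbor walk with this downward probability. The number of levels does not depend on $N$, so the gambler's ruin formula bounds the success probability by
$$\frac{i_1-i_*}{i_1-i_0}+o(1).$$
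Letting $N\to\infty$ and then $\eta\to0$ gives $(1-\beta)/(1-2\gamma)$.

**Matching policy.** Let $C^-=-1$, and fix $\beta'\in(\beta,1)$. Choose an active score $x$ with $D(x)>0$. Match the individuals at $x$ into $n=ND(x)$ triples, and run the triples to absorption one at a time.

Let $Y_j=(M_1-M_3,M_2-M_3)$ after $j$ triples. Since $0<h(x)<1$, its possible steps include $0$, $\pm(1,0)$, and $\pm(0,1)$, so F6 applies. As in Appendix A.3, the distributions are $\alpha$-fair exactly when $Y_j$ lies in
$$A=\{y\in\mathbb Z^2:\ |y_1|,\ |y_2|,\ |y_1-y_2|\le\alpha N\}.$$
This set has size $N^{2\gamma+o(1)}$. Stop at the first $j\ge N^{\beta'}$ with $Y_j\in A$. W.h.p., the first $\lceil N^{\beta'}\rceil$ triples already give $S\ge N^\beta$.

By F6 and $\beta'>2\gamma$, the expected number of visits of the unstopped walk to $A$ during $[N^{\beta'},n]$ is
$$(\kappa_0+o(1))\,|A|\,(1-\beta')\log N.$$
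From any starting point, the expected number of visits within $n$ steps is at most
$$\sum_{j=0}^n\min\Big\{1,\ |A|\sup_y\Pr[Y_j=y]\Big\}\le(\kappa_0+o(1))\,|A|\,(1-2\gamma)\log N.$$
By the strong Markov property, the probability of a visit during $[N^{\beta'},n]$ is at least the ratio of these quantities. Letting $\beta'\downarrow\beta$ completes the proof. ∎

### A.6 Proof of Theorem 3

Apply Lemma 2 with $L=s/(2K_1)$. If $L<L_0$, the claim holds by enlarging $K$. Otherwise, outside an event of probability $K_1L^{-1/10}$, a successful run has $u:=u(t_{\rm end})\ge L$ by (4) and (7). By (5) and (6), it also has
$$\|W(u)\|\le K\big(\alpha N+\log(2u)\sqrt{\alpha N}+u^{3/10}\big)\le K(\alpha N+u^{3/10}).$$

The dimension of $W$ is at least three. Project onto three coordinates and apply F4 at time $Z$. This gives
$$\Pr[\|W(z)\|\le R\text{ for some }z\ge Z]\le KR/\sqrt Z.$$
Use this bound for $u\in[Z,2Z]$, with $Z=2^iL$ and $R=K(\alpha N+(2Z)^{3/10})$. Summing over $i\ge0$ gives $K(\alpha N/\sqrt L+L^{-1/5})$, which proves the first claim.

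For the converse, fix an active $x$ with $D(x)>0$. In each group, run $n=\lfloor\kappa'\min\{(\alpha N)^2,N\}\rfloor$ individuals from $x$ to absorption, where $\kappa'\le D(x)$. The largest distance between groups has expectation at most $K\sqrt n/N$. For small $\kappa'$, the outcome is thus $\alpha$-fair with probability at least $1-\delta/2$.

If $n$ exceeds a constant $n_0(\delta)$, then $S\ge nh(x)/2$ with probability at least $1-\delta/2$. Choose $\kappa$ so small that the target is at most $nh(x)/2$ when $n>n_0$ and is zero when $n\le n_0$. ∎

### A.7 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $b\ne0$ be the expected change of the mean score under full investment. We treat $b>0$, since the other case is symmetric.

Divide each group into blocks of a fixed size, each with empirical distribution $D$. Run the blocks to absorption in order, one selection at a time. Stop a group when its total score has first increased by at least $\lceil Nb-N^{2/3}\rceil$.

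The contributions of the blocks are i.i.d. and bounded, and the score change within a block is bounded at all times. By Doob's inequality, w.h.p. every partial sum is within $N^{2/3}/2$ of its mean. Each group then stops, and does so with only $O(N^{2/3})$ individuals unfinished. This gives $S\ge(1-o(1))kN\bar h$ w.h.p. All groups have the same target, and each overshoots it by at most $C^+-1$. ∎

*Proof of Proposition 2.* Fix an active $x_0$ with $D(x_0)>0$. Let $x_0,x_1,\dots,x_J=x_{\max}$ be the scores reached by consecutive successes, and fix $\varepsilon\in(0,1)$. The policy has $J$ stages. Stage $i\ge0$ starts with equal distributions and at least $n_i$ members of each group at $x_i$, where $n_0=ND(x_0)$.

Match $n_i$ members per group into tuples, and select each tuple once, in order. Put $n_i'=\lceil\varepsilon n_i\rceil$ if $k=2$ and $n_i'=\lceil n_i^\varepsilon\rceil$ if $k=3$. End the stage as soon as at least $n_i'$ tuples have been used and all groups have had the same number of successes. The distributions are then equal again. W.h.p., each group has at least $n_{i+1}=\lfloor p(x_i)n_i'/2\rfloor$ members at $x_{i+1}$.

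If $p(x_i)=1$, the stage always ends. Otherwise, for $k=2$, the difference in successes is a lazy simple random walk. By F2 and F5, the stage fails to end with probability $\frac2\pi\arcsin\sqrt\varepsilon+o(1)$. For $k=3$, the counting argument of Appendix A.5 with $A=\{0\}$ bounds this probability by $\varepsilon+o(1)$.

Choose $\varepsilon$ so that the $J$ failure probabilities sum to less than $\delta$. Finally, $n_J=\Omega(N)$ for $k=2$ and $n_J=\Omega(N^{\varepsilon^J})$ for $k=3$. ∎
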